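# Rare Tokens First: The Exact Learning Curve of Rotation-Invariant Training on Sparse Contextual Bigrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wang and Lee train a linear transformer on the Sparse Contextual Bigram (SCB) task in two main stages. The first is unregularized and uses poly$(T)$ samples, where $T$ is the context length. The second is $\ell_1$-regularized and uses poly$(\log T)$ samples. They conjecture that the first cost is unavoidable when training from scratch, and show that pretraining removes it.

We determine how far the unregularized method can be improved. It belongs to the class of learners invariant under rotations of the position axis, as do unmasked linear transformers of any depth trained by SGD from an isotropic positional initialization. For every token distribution, we compute the optimal risk in this class with $\nu T/\log T$ samples. It is an explicit staircase in $\nu$: the learner first cannot use the context at all, and then learns to read tokens in increasing order of frequency. Pretraining the token weights does not move any step. The proof rests on an asymptotic formula for the entropy of the Gram matrix of random one-hot sequences.

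## 1 Introduction

In the SCB model of Ren, Wang and Lee [1], a query token selects a few of the $T$ context positions. The next token is one step of a Markov chain started from one of these positions. Their algorithm begins with preconditioned SGD and then switches to thresholding and $\ell_1$-proximal steps. They conjecture that the poly$(T)$ samples spent in the first stage are necessary, and ask whether this stage can be improved.

A lower bound needs some restriction on the learner. For a fixed vocabulary and sparsity, testing each position for dependence with the label finds the relevant positions from $O(\log T)$ samples under the assumptions of [1]. The first stage itself suggests a restriction: it has no preferred basis for the position axis $\mathbb R^T$. This symmetry survives adding layers, heads, momentum or passes over the data.

For Gaussian inputs, rotation invariance forces a number of samples linear in the dimension. The proof rotates the data distribution, which is impossible for tokens. We show that the answer for tokens is different, and we find it exactly.

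- **Learning curve.** For every token distribution, we give matching upper and lower bounds on the risk of rotation-invariant learners with $\nu T/\log T$ samples. This proves the conjectured polynomial barrier for a class containing the first stage of [1].
- **Order of learning.** The curve can have up to $N-1$ steps on a vocabulary of size $N$, and rare tokens become usable before frequent ones. Comparing the number of unknown bits with the number of observed bits generally gives the wrong threshold.
- **Entropy formula.** We compute the leading term of the entropy of the Gram matrix of $n$ random one-hot sequences of length $T\asymp n\log n$.
- **Transfer learning.** The curve is unchanged even if pretraining supplies the exact transition matrix. The transfer theorem of [1] therefore depends on its coordinatewise steps.

### 1.1 Related works

**Learning sparse attention.** Following [1], several works have analyzed particular training dynamics on tasks with sparse positional attention [19, 20]. Our lower bound holds for a whole class of architectures and optimizers.

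**Rotation invariance.** Lower bounds based on this symmetry go back to Ng [2] and to Warmuth and Vishwanathan [3]. Later bounds for arbitrary invariant learners use orthogonal or rotationally symmetric inputs [4, 5, 6]. Abbe and Boix-Adserà [7] treat Boolean inputs for gradient descent with added noise.

Closest to our question, Warmuth, Kotłowski and Amid [4] ask for lower bounds on random $\pm1$ inputs. They obtain linear bounds there for linear networks with at most two layers. Our case $N=2$ answers the question for all invariant learners, and shows that a linear bound is false in this generality.

**Pooled data and Gram matrices.** Recovering one sequence from its histograms on *known* subsets is the pooled data problem [8, 9, 10]. Its threshold, found in [9, 10], involves the same merged entropies $h_j$ that we use. Our Lemma C.1 adapts the first-moment method from that literature. In our problem, the subsets are the other sequences and are also unknown.

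Kueng and Tropp [11] factor Gram matrices of sign matrices when $T\le n$. Fourier methods count sign matrices with orthogonal rows when $T$ is polynomially larger than $n$ [12], most recently in the cubic regime [13]. We know of no published entropy formula at the scale $T\asymp n\log n$.

**Techniques.** Reading a phase transition from the derivative of an entropy is familiar from all-or-nothing phenomena [14]. The sumset inequalities in Lemma B.1 are known [15, 16, 17]. What is new is their application to a posterior resampling process.

### 1.2 Outline of this paper

Section 2 defines the task and the learners. Section 3 states the main theorems and explains the argument. Section 4 treats pretraining. Full proofs are in Appendices B–F.

## 2 Setup

**Notations.** Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The vocabulary size $N\ge2$, the token distribution $\mu$ and the sparsity $Q$ are fixed as $T\to\infty$, and constants may depend on them. We put $r=N-1$.

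### 2.1 Data-generating model

Number the tokens so that $0<\mu_1\le\dots\le\mu_N$. An instance consists of a column-stochastic matrix $P$ with $P\mu=\mu$ and probability vectors $q^{(1)},\dots,q^{(N)}\in\mathbb R^T$, each with at most $Q$ nonzero entries. Write $P_i$ for the $i$-th column of $P$, and $\|\mathbf Q\|_\mu^2=\sum_k\mu_k\|q^{(k)}\|^2$.

An example has context tokens $x_1,\dots,x_T$ and a query $k$, all i.i.d. from $\mu$. With $X=(e_{x_1},\dots,e_{x_T})$, its label $y$ has law
$$f^*(X,k)=PXq^{(k)}.$$

A learner receives $n$ examples $(X_a,k_a,y_a)$ and a test input $(X_{n+1},k_{n+1})$. It outputs $\hat f\in\mathbb R^N$, and
$$\mathrm{Risk}=\mathbb E\|\hat f-f^*(X_{n+1},k_{n+1})\|^2 .$$
This is twice the excess of the loss used in [1].

### 2.2 Transformer architecture

We consider differentiable models with positional weights $W\in\mathbb R^{d\times T}$ and other weights $\Theta$ that satisfy
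$$f(XR,k;WR,\Theta)=f(X,k;W,\Theta)\quad\text{for all orthogonal }R. \tag{1}$$
The model $VXAe_k$ of [1] satisfies (1) with $W=A^\top$.

So does an unmasked linear transformer of any depth. Such a model starts from $Z=[EX+W,\ z_k]$, where $E$ and $z_k$ are token embeddings. It applies layers $Z\mapsto Z+\sum_hV_hZZ^\top A_hZ$ and feeds the last column to an arbitrary readout. Each layer commutes with right multiplication by $\mathrm{diag}(R,1)$, which gives (1).

### 2.3 Training algorithm

A learner is **rotation invariant** if the law of its output is unchanged when $X_1,\dots,X_{n+1}$ are replaced by $X_1R,\dots,X_{n+1}R$. We require this only for orthogonal $R$ such that the new matrices are again one-hot. Any such $R$ fixes the all-ones vector $\mathbf 1$.

Two matrices have the same Gram matrix exactly when they differ by an orthogonal factor. Hence a learner is rotation invariant if and only if it depends on the contexts only through $G_{n+1,T}$, where
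$$G_{n,T}=(X_aX_{a'}^\top)_{a,a'\le n}.$$

**Lemma 2.1.** *A trained model satisfying (1) is rotation invariant if the following hold for every orthogonal $R$ fixing $\mathbf 1$.*

1. *The initialization $(W_0,\Theta_0)$ is independent of the data and has the same law as $(W_0R,\Theta_0)$.*
2. *The optimizer accesses contexts only through per-example losses and gradients.*
3. *Multiplying all past values and gradients of $W$ by $R$ multiplies the next $W$ by $R$, and leaves the optimizer's other decisions unchanged.*

*Proof.* Couple a run on $(X_a)$ from $W_0$ with a run on $(X_aR)$ from $W_0R$. By (1), losses and $\Theta$-gradients agree, while $W$-gradients differ by the factor $R$. By induction the weights are $(W_\tau,\Theta_\tau)$ and $(W_\tau R,\Theta_\tau)$, so the predictions agree. ∎

The lemma covers Stage 1 of [1], since $I-\mathbf 1\mathbf 1^\top/T$ commutes with $R$. It covers uniform or i.i.d. centered Gaussian $W_0$, trained by SGD with momentum, weight decay or norm clipping. The weights $\Theta$ may be updated by any rule based on their own gradients, including Adam.

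## 3 Results for training from scratch

For $0\le j\le r$, the map $\pi_j(x)=\min\{x,j+1\}$ keeps the $j$ rarest tokens and merges the others. For $x\sim\mu$, define
$$h_j=H(\pi_j(x)),\qquad v_j=\mathbb E\big\|P_x-\mathbb E[P_x\mid\pi_j(x)]\big\|^2 .$$
The best predictor that sees only the query and the merged context is
$$f^\circ=\sum_tq^{(k)}_t\,\mathbb E[P_{x_t}\mid\pi_j(x_t)].$$
By independence of the positions, its risk is $\|\mathbf Q\|_\mu^2v_j$. For $j=0$ it is the constant $\mu$, and for $j=r$ it is $f^*$.

**Theorem 3.1 (Learning curve).** *Fix $\nu>0$ such that $4h_j-\nu j^2$ has a unique minimizer $j\in\{0,\dots,r\}$. Let $n=(\nu+o(1))T/\log T$. The following hold uniformly over SCB instances.*

*(a) Every rotation-invariant learner, even one chosen with knowledge of the instance, has*
$$\mathrm{Risk}\ge\|\mathbf Q\|_\mu^2\,v_j-o(1).$$

*(b) Some rotation-invariant learner that knows only $\mu$ and $Q$ has*
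$$\mathrm{Risk}\le\|\mathbf Q\|_\mu^2\,v_j+o(1).$$

We derive this from the following formula.

**Theorem 3.2 (Entropy of the Gram matrix).** *If $T\asymp n\log n$, then $H(G_{n,T})=\Psi(n,T)+o(nT)$, where*
$$\Psi(n,T)=\min_{0\le j\le r}\Big\{nTh_j+\frac{r^2-j^2}{4}\,n^2\log n\Big\}.$$

### 3.1 The shape of the staircase

The minimizer in Theorem 3.1 is nondecreasing in $\nu$, and is unique except at $r$ or fewer values. The first and last steps occur at
$$\nu_{\rm first}=\min_{j\ge1}\frac{4h_j}{j^2},\qquad \nu_{\rm last}=\max_{j<r}\frac{4(h_r-h_j)}{r^2-j^2}.$$
By contrast, equating the entropy of the contexts with the sum of the entropies of the free Gram entries would predict a single step at $\nu_{\rm count}=4h_r/r^2$.

- **Uniform tokens.** Here $h_j$ is concave in $j$, so there is one step, at $4\log N/(N-1)^2$. For $N=2$ this is $n=4T/\log_2T$.
- **One rare token.** For $\mu=(0.02,0.49,0.49)$, the steps are at $\nu\approx0.392$ and $\nu\approx0.906$. Nothing happens at $\nu_{\rm count}\approx0.777$.
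- **Separated frequencies.** If $\mu_1\ll\mu_2\ll\dots\ll\mu_N$, then $(h_j-h_{j-1})/(2j-1)$ is increasing, and all $r$ steps occur.
- **Zipf's law.** If frequency is inversely proportional to rank, then $h_{\lfloor N/2\rfloor}=O(1)$ and $h_r-h_{r-1}=\Theta(1/\log N)$, with absolute constants. So $\nu_{\rm first}=O(N^{-2})$ and $\nu_{\rm last}=\Omega(1/(N\log N))$. Counting underestimates the last step by a factor $\Omega(N/\log^2N)$.

**Remark on Stage 1.** By [1, Lemma D.1], Stage 1 ends with signals $\alpha_V,\alpha_A=\Theta(1/(NQ))$ and vanishing approximation errors. Such a model has risk $(1-\alpha_V\alpha_A)^2\|\mathbf Q\|_\mu^2v_0+o(1)$, and the assumptions of [1] bound $v_0$ from below. By Theorem 3.1(a), no choice of hyperparameters reaches this state with probability $1-o(1)$ from $(\nu_{\rm first}-\varepsilon)T/\log T$ samples.

### 3.2 Ideas of the proof

The upper bound in Theorem 3.2 is easy: describe the merged contexts, and then the remaining Gram entries. For the lower bound, note that $\Psi$ is homogeneous of degree two up to logarithms. It therefore suffices to prove a discrete version of
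$$n\,\partial_nH(G)+T\,\partial_TH(G)\ \ge\ 2\Psi-o(nT).$$
Here $\partial_TH(G)$ is the information that $G$ carries about one position. The term $\partial_nH(G)$ is the entropy of the Gram entries $w$ created by a new context.

The entries $w$ have two sources of randomness. One is the new context (Appendix C). The other is the remaining uncertainty about the old contexts, which is large when $\partial_TH(G)$ is small. We expose it by a Markov chain that moves $w$ without changing its law (Appendix D).

The difficulty is that the two sources might overlap. We separate them by their behavior under integer linear combinations of several copies. Combining copies of the first source adds their entropies, whereas combining copies of the second barely increases its entropy. Choosing the number of combinations for each pair of tokens gives the sharp inequality (Appendix E).

## 4 Results for transfer learning

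In [1], transfer keeps the pretrained value matrix and resets attention to uniform. Lemma 2.1 allows $\Theta_0$ to be arbitrary, so Theorem 3.1(a) applies directly.

**Corollary 4.1.** *Train a model as in Lemma 2.1 from any pretrained $\Theta_0$, including $V_0=P$. Then the bound of Theorem 3.1(a) holds. In particular, with at most $(\nu_{\rm first}-\varepsilon)T/\log T$ samples, the model improves on the constant predictor $\mu$ by at most $o(1)$.*

The last sentence uses that a learner may discard samples. Since the learner in Theorem 3.1(b) is not pretrained, pretraining does not change the optimal curve. The exponential saving in [1, Theorem 4.1] is lost if its thresholding and proximal steps are removed, even with a deeper linear transformer.

## 5 Conclusion and discussion

We found the optimal learning curve of rotation-invariant training on SCB for every fixed token distribution. The barrier has order $T/\log T$, is unaffected by pretraining the token weights, and is crossed in order of increasing token frequency.

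Two questions remain. Can a polynomial-time invariant learner use the context with $o(T)$ samples? What replaces the staircase when $N$ grows with $T$?

## References

[1] Y. Ren, Z. Wang, J. D. Lee. Learning and transferring sparse contextual bigrams with linear transformers. arXiv:2410.23438, 2024.

[2] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

[3] M. K. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.

[4] M. K. Warmuth, W. Kotłowski, E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625, 2020.

[5] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.

[6] A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

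[7] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.

[8] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[9] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, M. I. Jordan. Decoding from pooled data: sharp information-theoretic bounds. SIAM J. Math. Data Sci., 2019.

[10] J. Scarlett, V. Cevher. Phase transitions in the pooled data problem. NeurIPS, 2017.

[11] R. Kueng, J. A. Tropp. Binary component decomposition, part I. SIAM J. Math. Data Sci., 2021.

[12] W. de Launey, D. A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. Cryptogr. Commun., 2010.

[13] D. Davis. Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013, 2026.

[14] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.

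[15] T. Tao. Sumset and inverse sumset theory for Shannon entropy. Combin. Probab. Comput., 2010.

[16] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. Ann. of Math., 2025.

[17] V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab., 1983.

[18] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[19] O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. arXiv:2602.19143, 2026.

[20] C. Zhang, Q. Zhao, Q. Gu, Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801, 2026.

## A Limitation

Our results are asymptotic with $N$, $Q$ and $\mu$ fixed, and they do not describe the risk at the jumps. The learner in Theorem 3.1(b) is not efficient, and we do not claim that SGD attains its risk. Softmax, causal masks between layers, and coordinatewise updates of $W$ break the symmetry and are not covered.

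## B Entropies, probabilities, and sumsets

Throughout Appendices B–E, the ratio $T/(n\log n)$ lies in a fixed compact subset of $(0,\infty)$, and all error terms are uniform. Put $\Lambda=\frac n2\log n\asymp T$.

Let $\mathbf X\in[N]^{n\times T}$ be the array of context tokens, with columns $c_1,\dots,c_T$. Let $G=G_{n,T}$, and define
$$\Phi(n,T)=H(G),\qquad \rho(n,T)=\Phi(n+1,T)-\Phi(n,T),\qquad \iota(n,T)=I(c_1;G).$$
Since $G$ is a sum of i.i.d. contributions of the columns, for every set $S$ of positions
$$I((c_t)_{t\in S};G)=\Phi(n,T)-\Phi(n,T-|S|). \tag{2}$$
By data processing, $\iota$ is nonincreasing in $T$. Also $\iota\le nh_r$.

Each Gram entry is an integer with variance at most $T$, so its entropy is at most $\frac12\log T+O(1)$. Hence $\rho=O(T)$.

We use three standard facts about laws $p,p'$, a function $g$ and an event $B$. With $\mathrm{KL}=\mathrm{KL}(p\|p')$,
$$H(p)=\mathbb E_p[-\log p']-\mathrm{KL},\qquad \mathbb E_pg\le \mathrm{KL}+\log\mathbb E_{p'}e^g,\qquad p(B)\le\frac{\mathrm{KL}+\log2}{\log(1/p'(B))}. \tag{3}$$

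**Lemma B.1 (Sumset inequalities).** *All variables below are finitely supported integer vectors.*

*(a) Let $u=Y+Z$, and let $(Y,Z)$, $(Y',Z')$ be conditionally i.i.d. given $u$. Then $H(Y+Y'\mid u)\le H(u)+2I(Y;Z)$.*

*(b) Let $Y_0,Y_1,\dots$ be i.i.d., and $\sigma=H(Y_0+Y_1)-H(Y_0)$. For every coordinate projection $\mathsf p$ and positive integers $K_m$,*
$$H\Big(\sum_{m=1}^MK_m\,\mathsf pY_m\Big)\le H(\mathsf pY_0)+4\sigma\sum_mK_m .$$

*Proof.* (a) Let $B=Y-Z'=Y'-Z=Y+Y'-u$. Submodularity gives
$$H(B)\le H(B,Y)+H(B,Z)-H(B,Y,Z).$$
Each of the first two terms is at most $H(Y)+H(Z)$. The third equals $2H(Y,Z)-H(u)$. Finally, $H(Y+Y'\mid u)\le H(B)$.

(b) We have $H(Y_0+Y_1)\ge H(\mathsf pY_0+\mathsf pY_1)+H(Y_0\mid\mathsf pY_0)$. So projecting does not increase $\sigma$, and we may take $\mathsf p$ to be the identity. We use two consequences of submodularity.

- If $B,B',Z$ are independent, then $H(Z+B+B')+H(Z)\le H(Z+B)+H(Z+B')$.
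- If $Z$ is independent of the pair $(B,B')$, then $H(B-B')+H(Z)\le H(B-Z)+H(Z-B')$.

The first is the Kaimanovich–Vershik inequality. For the second, observe that the pairs $(B-Z,Z-B')$ and $(B,B')$ each determine $B-B'$ and together determine $(B,B',Z)$.

Let $g(K)=H(Y_0-KY_1)-H(Y_0)$. The second inequality with $(B,B',Z)=(Y_0,Y_1,-Y_2)$ gives $g(1)\le2\sigma$. Applying it with $(Y_0-Y_1,KY_1,Y_2)$, and then using the first, gives $g(K+1)\le g(K)+2g(1)$. Thus $g(K)\le4K\sigma$. By the first inequality again,
$$H\Big(\sum_mK_mY_m\Big)\le H\Big(Y_0-\sum_mK_mY_m\Big)\le H(Y_0)+\sum_mg(K_m).\qquad∎$$

The *rank* of a graph is its number of vertices minus its number of components.

**Lemma B.2 (Anticoncentration).** *Let $\xi_g\in[N]$ be independent with laws $\omega_g$. Let $\Gamma$ be a graph of rank $s$ on $\mathcal V\subseteq[N]$, each of whose edges $\{\alpha,\beta\}$ satisfies $\sum_g\min\{\omega_g(\alpha),\omega_g(\beta)\}\ge m\ge1$. Then the vector of counts of all but one element of $\mathcal V$ takes each value with probability $O(m^{-s/2})$.*

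*Proof.* Fix a spanning forest. Write $\omega_g$ as a mixture that gives weight $\min\{\omega_g(\alpha),\omega_g(\beta)\}/N$ to the uniform law on each forest edge $\{\alpha,\beta\}$, plus a remainder. Condition on the mixture choices and on the values drawn from the remainders.

Except with probability $O(e^{-m/(8N)})$, each edge is chosen at least $m/(2N)$ times. The signed incidence vectors of a forest stay linearly independent after one coordinate is deleted. So the counts determine $s$ independent fair binomials, each with largest atom $O(m^{-1/2})$. ∎

Let $\breve h$ be the greatest convex minorant of $(h_j)$ on $[0,r]$, with slopes $d_i=\breve h(i)-\breve h(i-1)$. Then $0<d_1\le\dots\le d_r$ and $\sum_id_i=h_r$.

A **tier** is a maximal interval $\mathcal I_p=\{j_{p-1}+1,\dots,j_p\}$ on which $d_i$ is constant, where $j_0=0$. At tier boundaries, $\breve h(j_p)=h_{j_p}$. We also need the following fact:
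$$\text{a function of }x\sim\mu\text{ with at least }j+1\text{ values has entropy at least }h_j. \tag{4}$$
To see this, merge values until $j+1$ remain. The $i$ least likely values have mass at least $\mu_1+\dots+\mu_i$. So the resulting law is majorized by that of $\pi_j(x)$.

Let $\phi(i)=e_i\in\mathbb Z^r$ for $i\le r$, and $\phi(N)=0$. Let $z\in\mathbb Z^{r\times M}$ have i.i.d. columns distributed as $\phi(x)$. For a subspace $U\subseteq\mathbb R^{r\times M}$, let $\mathsf H(U)$ be the entropy of the orthogonal projection of $z$ onto $U$.

Let $\mathcal F_i$ be the space of matrices supported on the first $i$ rows. Let $\mathrm{gr}_iU\subseteq\mathbb R^M$ consist of the $i$-th rows of the elements of $U\cap\mathcal F_i$. Note that $\sum_i\dim\mathrm{gr}_iU=\dim U$.

**Lemma B.3.** *For every subspace $U$, we have $\mathsf H(U)\ge\sum_id_i\dim\mathrm{gr}_iU$.*

*Proof.* We first show that $\mathsf H(U)\ge M\breve h(\dim U/M)$. Let $U_m$ consist of the elements of $U$ supported on the first $m$ columns, and let $s_m=\dim U_m-\dim U_{m-1}$. Given the first $m-1$ columns of $z$, the projection onto $U_m$ takes at least $s_m+1$ values. By (4), $\mathsf H(U_m)-\mathsf H(U_{m-1})\ge h_{s_m}$. Sum over $m$ and use the convexity of $\breve h$.

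Now put $U^p=U\cap\mathcal F_{j_p}$ and $s=\sum_{i\in\mathcal I_p}\dim\mathrm{gr}_iU$. Conditioning reduces entropy, so
$$\mathsf H(U^p)-\mathsf H(U^{p-1})\ge\mathsf H(U^p+\mathcal F_{j_{p-1}})-\mathsf H(\mathcal F_{j_{p-1}})\ge M\breve h(j_{p-1}+s/M)-Mh_{j_{p-1}}=s\,d_{j_p}.$$
Sum over $p$. ∎

## C The entropy supplied by new contexts

For a new context $x\in[N]^T$, define $w=w(\mathbf X,x)\in\mathbb Z^{r\times r\times n}$ by
$$w_{i,l,a}=\#\{t:\ x_t=i,\ \mathbf X_{a,t}=l\}.$$
For $E\subseteq[r]^2$, let $w_E$ denote the coordinates with $(i,l)\in E$.

An **$M$-pattern** is a matrix $\gamma\in\{0,\frac1M,\dots,1\}^{r\times r}$ whose rows are nonincreasing, are constant on tiers, and satisfy $\Lambda\sum_l\gamma_{il}\le Td_i$. Put $E_e=\{(i,l):M\gamma_{il}\ge e\}$. Given an $M\times M$ matrix $K$, define the linear map
$$\mathcal K(w^1,\dots,w^M)=\Big(\sum_mK_{em}\,w^m_{E_e}\Big)_{e\in[M]}.$$

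**Lemma C.1.** *For each fixed $M$, there is a positive integer matrix $K$ with the following property. Let $\gamma$ be an $M$-pattern. Suppose the law of $(\mathbf X,x^1,\dots,x^M)$ has relative entropy $o(T)$ with respect to the law with i.i.d. $\mu$ entries. Then, with $w^m=w(\mathbf X,x^m)$,*
$$H(\mathcal K(w^1,\dots,w^M)\mid\mathbf X)\ge M\Lambda\sum_{i,l}\gamma_{il}-o(T).$$

*Proof.* **Choice of $K$.** Let $\mathcal U$ be the finite family of orthogonal complements of spans of subsets of $\{0,\pm1\}^{r\times M}$. Let $\mathcal R_m$ be the span of the first $m$ rows of $K$. Choose $K$ invertible and such that, for all $m$ and all $S=\mathrm{gr}_iU$ with $U\in\mathcal U$,
$$\dim(\mathcal R_m\cap S)=(m+\dim S-M)_+\le \frac mM\dim S .$$
This holds outside the zero set of a nonzero polynomial, so a positive integer choice exists.

Let $\mathcal W_l$ be the space of matrices whose $i$-th row lies in $\mathcal R_{M\gamma_{il}}$ for each $i$. Then $\dim\mathcal W_l=M\sum_i\gamma_{il}$, and $\mathrm{gr}_i(\mathcal W_l\cap U)\subseteq\mathcal R_{M\gamma_{il}}\cap\mathrm{gr}_iU$. By Lemma B.3, every $U\in\mathcal U$ satisfies
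$$\Lambda\sum_l\dim(\mathcal W_l\cap U)\le\Lambda\sum_{i,l}\gamma_{il}\dim\mathrm{gr}_iU\le T\,\mathsf H(U). \tag{5}$$

**Collisions of a fixed pair.** Encode the new contexts by $z_t=(\phi(x_t^1),\dots,\phi(x_t^M))$. Two sequences $z,z'$ give the same value of $\mathcal K$ if and only if
$$\sum_{t:\ \mathbf X_{a,t}=l}(z_t-z_t')\ \perp\ \mathcal W_l\qquad\text{for all }a\in[n],\ l\in[r]. \tag{6}$$
Call a value of $z_t-z_t'$ *frequent* if it occurs at least $n$ times. Choose frequent values $b_1,b_2,\dots$ that form a basis of the span of all frequent values. Let $U\in\mathcal U$ be the orthogonal complement of this span.

Take $\mathbf X$ with i.i.d. entries and fix a row $a$. Let $\mathcal T_g=\{t:z_t-z_t'=b_g\}$, and let $Y_{g,l}$ count the token $l$ in row $a$ on $\mathcal T_g$. Condition on the row outside $\bigcup_g\mathcal T_g$.

For each $l$, condition (6) is a linear system in $(Y_{g,l})_g$ of rank $s_l=\dim\mathcal W_l-\dim(\mathcal W_l\cap U)$. So there is a set $B_l$ of $s_l$ indices $g$ whose counts are determined by the others.

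On $\mathcal T_g$, reveal all occurrences of the tokens $l\le r$ with $g\notin B_l$. The unrevealed tokens are i.i.d. on $\{l:g\in B_l\}\cup\{N\}$. Except with probability $e^{-\Omega(n)}$, there are at least $\mu_Nn/2$ of them. Lemma B.2, applied to a complete graph for each $g$, shows that row $a$ satisfies (6) with probability $O(n^{-\sum_ls_l/2})$. The rows are independent, so (6) has probability at most
$$\exp\Big(-\Lambda\sum_ls_l+O(n)\Big). \tag{7}$$

**Averaging over $z'$.** Fix $z$, and let $\Delta(z)$ be the $\ell_1$ distance between its empirical law and $\mu^{\otimes M}$. Draw $z'$ from the i.i.d. law.

For the pair to produce a given $U$, the projections of $z_t$ and $z_t'$ onto $U$ must agree at all but $O(n)$ positions. There are $e^{o(T)}$ choices of the exceptional positions. So this event has probability at most
$$\exp\big(-T\,\mathsf H(U)+O(T\Delta(z))+o(T)\big).$$
Let $p_{\mathbf X}(z)$ be the probability over $z'$ of a collision, and $\bar p(z)$ its mean over i.i.d. $\mathbf X$. Sum over $U\in\mathcal U$, using (5) and (7), to obtain
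$$\log\bar p(z)\le-M\Lambda\sum_{i,l}\gamma_{il}+O(T\Delta(z))+o(T).$$

**Change of measure.** Expectations are now under the law in the statement. The first fact in (3), with data processing, gives $H(\mathcal K\mid\mathbf X)\ge-\mathbb E\log p_{\mathbf X}(z)-o(T)$. The second gives $\mathbb E\log(p_{\mathbf X}(z)/\bar p(z))\le o(T)$. The third, with Hoeffding's inequality, gives $\mathbb E\Delta(z)=o(1)$. Together these prove the lemma. ∎

## D The resampling process

Let $x$ be a new context independent of $\mathbf X$, and let $w=w(\mathbf X,x)$. Since $(G,w)$ is a function of $G_{n+1,T}$, we have $H(w\mid G)\le\rho(n,T)$. Put
$$L_0=\lceil\log n\rceil,\qquad J(n,T)=\iota(n+1,T-L_0)-\iota(n,T)\ge0 .$$

Given $G$, define a Markov chain started at $w$. A transition has three parts.

1. Draw $(c_t,x_t)_{t\le L_0}$ afresh from their conditional law given $G$ and the current value of $w$.
2. Draw independent tokens $\tilde x_t\sim\mu$.
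3. Add $\sum_{t\le L_0}(\mathbb 1\{\tilde x_t=i\}-\mathbb 1\{x_t=i\})\,\mathbb 1\{c_t(a)=l\}$ to $w_{i,l,a}$.

In law, a transition replaces $L_0$ tokens of the new context by fresh ones. It therefore preserves the law of $(G,w)$.

Call each triple $(c,x,\tilde x)$ a *move*, and index the moves by $g=1,2,\dots$. Given $G$, each move has law $\chi_G=\mathrm{Law}(c_1\mid G)\otimes\mu\otimes\mu$. Unconditionally, the moves within one transition have i.i.d. entries.

Given the past, the expected relative entropy of one transition with respect to $\chi_G^{\otimes L_0}$ is
$$L_0\big(H(c_1\mid G)+h_r\big)-H\big((c_t,x_t)_{t\le L_0}\mid G,w\big).$$
By (2), this is at most $\sum_{t=0}^{L_0-1}\iota(n+1,T-t)-L_0\,\iota(n,T)\le L_0J$. For every multiple $L$ of $L_0$, the chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\text{first }L\text{ moves}\mid\mathbf X,x)\ \big\|\ \chi_G^{\otimes L}\big)\le LJ. \tag{8}$$
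By convexity, (8) remains true if we condition only on $\mathbf X$ or only on $G$. Let $D_L$ be the displacement of $w$ after $L$ moves.

**Lemma D.1.** *Suppose $J\le\sqrt{\log n}$ and $ne^{-\sqrt{\log n}}\le L\le n$. There is $\theta\in[0,1]^r$, constant on tiers, with the following properties.*

*(a) $H(c_1\mid G)\le n\sum_ld_l\theta_l+o(n)$.*

*(b) For every set of the form $E=\{(i,l):l\le j_{p(i)}\}$,*
$$H(D_L\mid G,(D_L)_E)\ge\Lambda\sum_{(i,l)\notin E}\theta_l-o(T).$$

*Proof.* We reveal a column tier by tier, and within each tier row by row. At stage $(p,a)$, the column $c^g$ of move $g$ reveals $\xi^g_{p,a}=\pi_{j_p}(c^g(a))$.

Let $\omega^g_{p,a}$ be the conditional law of this symbol under $\mathrm{Law}(c_1\mid G)$, given the earlier symbols of the same column. It is either a point mass or supported on $\mathcal V_p=\mathcal I_p\cup\{j_p+1\}$.

Let $\mathcal M=\{g\le L:x^g=N\}$. Define a graph $\Gamma_{p,a}$ on $\mathcal V_p$ by joining $\alpha$ and $\beta$ when
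$$\sum_{g\in\mathcal M}\min\{\omega^g_{p,a}(\alpha),\omega^g_{p,a}(\beta)\}\ge L/\log n .$$
Let $s_{p,a}$ be its rank. For $l\in\mathcal I_p$, set $\theta_l=\sum_a\mathbb Es_{p,a}/(n|\mathcal I_p|)$.

**Part (a).** Each move has law $\chi_G$ given $G$. So the chain rule gives
$$\sum_{p,a}\mathbb E\sum_{g\in\mathcal M}H(\omega^g_{p,a})=L\mu_NH(c_1\mid G). \tag{9}$$
Let $\bar\mu_p$ be the law of $\pi_{j_p}(x)$ for $x\sim\mu$. We first show that
$$\sum_{p,a,\alpha}\mathbb E\Big|\sum_{g\in\mathcal M}\omega^g_{p,a}(\alpha)-L\mu_N\bar\mu_p(\alpha)\Big|=o(nL). \tag{10}$$
If $\omega^g_{p,a}(\alpha)$ is replaced by $\mathbb 1\{\xi^g_{p,a}=\alpha\}$, each term is at most $L/\sqrt{L_0}$, because the moves within a transition are i.i.d. Let $Z_{p,a,\alpha}$ be the change in the inner sum caused by this replacement.

Reveal $G$ and all $(x^g,\tilde x^g)$, and then reveal all columns stage by stage. Under $\chi_G^{\otimes L}$ and given the earlier stages, $Z_{p,a,\alpha}$ is a sum of at most $L$ independent centered indicators. So $e^{Z^2/L}$ has conditional mean at most $3$. By (3), (8) and the chain rule, $\sum\mathbb EZ_{p,a,\alpha}^2=O(L(n+LJ))$ under the true law. Cauchy–Schwarz now gives (10).

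Fix $(p,a)$. Partition $[j_p+1]$ into the components of $\Gamma_{p,a}$ and the singletons $\{1\},\dots,\{j_{p-1}\}$. Write $\Pi(\alpha)$ for the block containing $\alpha$, and put $\psi(\alpha)=\log(\bar\mu_p(\Pi(\alpha))/\bar\mu_p(\alpha))$.

Let $\epsilon_g$ be the mass of $\omega^g_{p,a}$ outside the block of its mode. This mass is a sum of terms $\min\{\omega^g_{p,a}(\alpha),\omega^g_{p,a}(\beta)\}$ over non-edges, so $\sum_{g\in\mathcal M}\epsilon_g\le N^2L/\log n$. Under $\omega^g_{p,a}$, the block has entropy $O(\sqrt{\epsilon_g})$. Applying Gibbs' inequality within each block, we get
$$H(\omega^g_{p,a})\le\sum_\alpha\omega^g_{p,a}(\alpha)\psi(\alpha)+O(\sqrt{\epsilon_g}).$$
The error terms sum to $o(L)$ over $g\in\mathcal M$. The partition has $j_p+1-s_{p,a}$ blocks, so (4) gives
$$\sum_\alpha\bar\mu_p(\alpha)\psi(\alpha)\le h_{j_p}-h_{j_p-s_{p,a}}\le s_{p,a}\,d_{j_p}.$$
Since $\psi$ is bounded, substituting these estimates and (10) into (9) proves (a).

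**Part (b).** For $i\le r$, let $\mathcal M_i=\{g\in\mathcal M:\tilde x^g=i\}$. These moves affect only the coordinates of $w$ with first index $i$. Define $\Gamma^i_{p,a}$ like $\Gamma_{p,a}$, but with the sum over $\mathcal M_i$ and the threshold $\mu_iL/(2\log n)$.

Each $\tilde x^g$ is independent of $G$, of $(c^g,x^g)$ and of the earlier moves. Hence the sum over $\mathcal M_i$ differs from $\mu_i$ times the sum over $\mathcal M$ by a martingale of variance at most $L$. By Chebyshev's inequality, $\Gamma^i_{p,a}\supseteq\Gamma_{p,a}$ with probability $1-o(1)$.

Now reveal $G$, all $(x^g,\tilde x^g)$, and the columns of the moves outside $\bigcup_i\mathcal M_i$. Also reveal the first $p(i)$ tiers of the columns in each $\mathcal M_i$. This determines $(D_L)_E$.

Next, go through the triples $(i,p,a)$ with $p>p(i)$ in lexicographic order, revealing $(\xi^g_{p,a})_{g\in\mathcal M_i}$. This stage determines $((D_L)_{i,l,a})_{l\in\mathcal I_p}$, which is a known shift of the vector of counts of these symbols.

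Under $\chi_G^{\otimes L}$ and given the past, Lemma B.2 bounds every atom of this vector by $O((L/\log n)^{-s/2})$, where $s$ is the rank of $\Gamma^i_{p,a}$. Apply the first fact in (3) at every stage. By (8), the relative entropies sum to at most $LJ$. Therefore
$$H(D_L\mid G,(D_L)_E)\ge\frac12\log\frac L{\log n}\sum_i\sum_{p>p(i)}\sum_a\big(\mathbb Es_{p,a}-o(1)\big)-O(n)-LJ .$$
Since $\log(L/\log n)=(1-o(1))\log n$ and $LJ=o(T)$, this proves (b). ∎

## E Proof of the entropy formula

### E.1 Adding the two sources of entropy

**Lemma E.1.** *Suppose $J(n,T)\le\sqrt{\log n}$. There is $\kappa\in[0,1]^r$, constant on tiers, such that*
$$\iota(n,T)\ge n\sum_ld_l\kappa_l-o(n),$$
*and such that, for every fixed $M$ and every $M$-pattern $\gamma$,*
$$\rho(n,T)\ge\Lambda\Big(r^2-\sum_{i,l}(1-\gamma_{il})\kappa_l\Big)-o(T).$$

*Proof.* **Choosing the number of moves.** For $L\le2n$, we have $0\le H(D_L\mid G)=O(n\log n)$. The range in Lemma D.1 contains $\Theta(\sqrt{\log n})$ numbers of the form $2^eL_0$. By telescoping, one of them satisfies
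$$H(D_{2L}\mid G)\le H(D_L\mid G)+o(T).$$
Fix this $L$, and put $\kappa_l=1-\theta_l$. The bound on $\iota=nh_r-H(c_1\mid G)$ is then Lemma D.1(a).

**Small doubling.** Let $D=D_L$, $u=D_{2L}$ and $D'=u-D$. By stationarity, $D$ and $D'$ have the same law given $G$. The reference law in (8) is a product that depends only on $G$. Hence
$$I(D,u;\mathbf X,x\mid G)=o(T),\qquad I(D;D'\mid\mathbf X)=o(T). \tag{11}$$
It follows that
$$H(D\mid\mathbf X,u)=H(D,D'\mid\mathbf X)-H(u\mid\mathbf X)\ge H(D\mid G)-o(T). \tag{12}$$

Given $(\mathbf X,u)$, draw $M\ge2$ i.i.d. copies $(x^m,D^m)$ of $(x,D)$. (A $1$-pattern is also a $2$-pattern.) Lemma B.1(a), applied conditionally on $\mathbf X$, together with (11) and (12), gives
$$H(D^1+D^2\mid\mathbf X,u)-H(D\mid\mathbf X,u)=o(T). \tag{13}$$

**Splitting the entropy.** Let $w^m=w(\mathbf X,x^m)$, and use arrows for $M$-tuples. Put $\zeta=\mathcal K(\vec D)$, with $K$ from Lemma C.1. Each pair $(G,w^m+D^m)$ has the law of $(G,w)$. Moreover, $\mathcal K(\vec w+\vec D)=\mathcal K(\vec w)+\zeta$ is a function of $(\mathbf X,\vec x,\zeta)$. Therefore
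$$M\rho\ \ge\ H(\vec w+\vec D\mid\mathbf X,u,\zeta)\ \ge\ H(\mathcal K(\vec w)\mid\mathbf X,u,\zeta)+H(\vec D\mid\mathbf X,\vec x,u,\zeta). \tag{14}$$

**The first term.** Conditional independence and (11) give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\vec x\mid\mathbf X,u,\vec D)\ \big\|\ \mu^{\otimes MT}\big)=M\,I(x;D,u\mid\mathbf X)=o(T).$$
So Lemma C.1 applies to $(\mathbf X,\vec x)$, and also $I(\vec x;u,\zeta\mid\mathbf X)=o(T)$. The first term on the right of (14) is thus at least $M\Lambda\sum_{i,l}\gamma_{il}-o(T)$.

**The second term.** This term is at least $H(\vec D\mid\mathbf X,\vec x,u)-H(\zeta\mid\mathbf X,u)$. By (11),
$$H(\vec D\mid\mathbf X,\vec x,u)\ge MH(D\mid\mathbf X,u)-o(T).$$
By (13) and Lemma B.1(b), applied conditionally on $(\mathbf X,u)$,
$$H(\zeta\mid\mathbf X,u)\le\sum_eH(D_{E_e}\mid\mathbf X,u)+o(T).$$
The second term is therefore at least $\sum_eH(D\mid D_{E_e},\mathbf X,u)-o(T)$.

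Inequality (12) says that $I(D;\mathbf X,u\mid G)=o(T)$. So we may replace the conditioning on $(\mathbf X,u)$ by conditioning on $G$ at a cost of $o(T)$. Lemma D.1(b) then gives the lower bound $M\Lambda\sum_{i,l}(1-\gamma_{il})\theta_l-o(T)$.

Add the two bounds and divide by $M$. ∎

### E.2 Choosing the pattern

**Lemma E.2.** *If $J(n,T)\le\sqrt{\log n}$, then $n\rho(n,T)+T\iota(n,T)\ge2\Psi(n,T)-o(nT)$.*

*Proof.* Let $\delta_i=Td_i/\Lambda$ and $S_j=\delta_1+\dots+\delta_j$. Take $\kappa$ from Lemma E.1. Let $\hat\kappa$ be the sequence of slopes of the least concave majorant of its partial sums.

Then $\hat\kappa$ is nonincreasing. It equals $\mathsf A\kappa$, where the symmetric matrix $\mathsf A$ averages over consecutive intervals that are unions of tiers. Since $\delta$ is nondecreasing, summation by parts gives $\sum_l\delta_l\kappa_l\ge\sum_l\delta_l\hat\kappa_l$.

Put $\gamma^0_{il}=\min\{1,(\delta_i-l+1)_+\}$. Apply $\mathsf A$ to each row of $\gamma^0$, and round down to multiples of $1/M$. The result $\gamma$ is an $M$-pattern. By the symmetry of $\mathsf A$,
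$$\sum_{i,l}(1-\gamma_{il})\kappa_l\le\sum_{i,l}(1-\gamma^0_{il})\hat\kappa_l+\frac{r^2}M.$$
Lemma E.1 now yields
$$\frac{n\rho+T\iota}{n\Lambda}\ge r^2+\Big[\sum_l\delta_l\hat\kappa_l-\sum_{i,l}(1-\gamma^0_{il})\hat\kappa_l\Big]-\frac{r^2}M-o(1).$$

The bracket is linear in $\hat\kappa$, which is a convex combination of the vectors $(\mathbb 1\{l\le j\})_l$ for $0\le j\le r$. For such a vector, let $j'=\#\{i:\delta_i<j\}$. The bracket equals
$$S_j-\sum_i(j-\delta_i)_+=S_j+S_{j'}-jj'\ \ge\ \tfrac12(2S_j-j^2)+\tfrac12(2S_{j'}-j'^2).$$
So the bracket is always at least $\min_j(2S_j-j^2)$.

The function $2S_j-j^2$ is concave between consecutive tier boundaries. Its minimum is therefore attained at a boundary, where $S_j=Th_j/\Lambda$. Multiply by $n\Lambda$. Since $M$ is arbitrary, the lemma follows. ∎

### E.3 Proof of Theorem 3.2

**Upper bound.** The matrix $G$ is determined by the token counts of each context and the $r\times r$ upper-left blocks of $X_aX_{a'}^\top$ for $a<a'$. The array $\pi_j(\mathbf X)$ determines $j^2$ entries of each block. Thus, for every $j$,
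$$\Phi(n,T)\le nTh_j+\binom n2(r^2-j^2)\Big(\frac12\log T+O(1)\Big)+O(n\log T).$$
Since $\log T\sim\log n$, this gives $\Phi\le\Psi+o(nT)$.

**Lower bound.** Fix a small $\varepsilon>0$ and let $\ell=\lfloor(1-\varepsilon)T/n\rfloor$. For an integer offset $1\le s\le\varepsilon T$, put $T_m=\ell m+s$. Call $m\in[\varepsilon n,n)$ *good* if $J(m,T_{m+1})\le\sqrt{\log m}$.

For fixed $m$, the values of $T_{m+1}$ form an interval $(t_1,t_2]$ as $s$ varies. Telescoping with (2) gives
$$\sum_{t_1<t\le t_2}J(m,t)\le\rho(m,t_2)+\lceil\log m\rceil\,mh_r=O(T).$$
So $m$ is good for all but an $o(1)$ fraction of the offsets. Fix an offset for which all but $o(n)$ values of $m$ are good.

For good $m$, the monotonicity of $\iota$, the bound $\iota\le mh_r$ and Lemma E.2 give
$$\begin{aligned}\Phi(m+1,T_{m+1})-\Phi(m,T_m)&\ge\rho(m,T_{m+1})+\ell\,\iota(m,T_{m+1})\\&\ge\frac2m\Psi(m,T_{m+1})-(\ell+s)h_r-o(T).\end{aligned}$$
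For the other $m$, the left side is nonnegative. Also $\Psi(m,T_{m+1})\ge(1-\varepsilon-o(1))(m/n)^2\Psi(n,T)$. Summing over $m$ and using $T_n\le T$, we obtain
$$\Phi(n,T)\ge\Psi(n,T)-O(\varepsilon nT)-o(nT).$$
Let $\varepsilon\to0$. ∎

## F Proof of the main theorem

Let $\nu$ and $j$ be as in Theorem 3.1. Let $S$ be the union of the supports of the $q^{(k)}$, so that $|S|\le NQ$.

**Lemma F.1 (What the Gram matrix reveals).** *Let $m\sim\nu T/\log T$, and let $C$ be the $m\times|S|$ array of tokens at the positions in $S$. Then*
$$H(\pi_j(c_1)\mid G_{m,T})=o(m),\qquad I(C;G_{m,T}\mid\pi_j(C))=o(m).$$

*Proof.* The minimizer $j$ is unique. So for some $\varepsilon>0$ and all large $T$, the function $\Psi(m,\cdot)$ is affine with slope $mh_j$ on $[(1-\varepsilon)T,(1+\varepsilon)T]$.

The function $\Phi(m,\cdot)$ is concave. Comparing its increments with its secants and applying Theorem 3.2 gives $\iota(m,T')=mh_j+o(m)$ whenever $T'\sim T$. By (2),
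$$I(C;G_{m,T})=|S|\,mh_j+o(m). \tag{15}$$

For $j\ge1$, apply the same argument to the merged tokens $\pi_j(x)$. Their merged entropies are $h_0,\dots,h_j$, so the unique minimizer is still $j$. Their Gram matrix therefore carries information $mh_j-o(m)$ about $\pi_j(c_1)$, whose entropy is $mh_j$. That Gram matrix is a function of $G_{m,T}$, so the first claim follows. For $j=0$ the first claim is trivial.

Consequently $I(\pi_j(C);G_{m,T})=|S|\,mh_j-o(m)$. Subtracting this from (15) proves the second claim. ∎

**Proof of Theorem 3.1(a).** Choose $\varepsilon>0$ so that $(1+\varepsilon)\nu$ has the same unique minimizer, and let $m=\lfloor(1+\varepsilon)n\rfloor$. Write $C_a$ for row $a$ of $C$.

Expand $I(C;G_{m,T}\mid\pi_j(C))$ over the rows by the chain rule. Since the rows are independent, term $a$ equals
$$H(C_a\mid\pi_j(C_a))-H(C_a\mid G_{m,T},\pi_j(C),C_{<a}).$$
For $a>n$, keep in the second conditioning only $\pi_j(C_a)$, $C_{\le n}$ and the Gram matrix of the contexts $1,\dots,n,a$. This can only decrease the term. By exchangeability and Lemma F.1,
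$$I\big(C_{n+1};\,G_{n+1,T},C_{\le n}\ \big|\ \pi_j(C_{n+1})\big)\le\frac{o(m)}{m-n}=o(1).$$

The queries, the training labels and the output of an invariant learner can all be generated from $(G_{n+1,T},C_{\le n})$ and independent randomness. Hence
$$I\big(C_{n+1};\,\hat f,k_{n+1}\ \big|\ \pi_j(C_{n+1})\big)=o(1).$$

Projecting $\hat f$ onto the simplex does not increase the risk, so we may assume that the loss is at most $2$. By Pinsker's inequality, making $(\hat f,k_{n+1})$ and $C_{n+1}$ conditionally independent given $\pi_j(C_{n+1})$ changes the risk by $o(1)$. Under that law, the conditional mean of $f^*$ given $(\hat f,k_{n+1},\pi_j(C_{n+1}))$ is $f^\circ$. The risk is then at least $\mathbb E\|f^*-f^\circ\|^2=\|\mathbf Q\|_\mu^2v_j$. ∎

**Proof of Theorem 3.1(b).** Put $m=n+1$. The learner inserts the test input at a uniformly random place among the training inputs, and computes $G_{m,T}$ in this order.

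By Lemma F.1, $H(\pi_j(c_1)\mid G_{m,T})\le\eta^2m$ for some positive $\eta=o(1)$. Let $\mathcal L$ be the list of values of $\pi_j(c_1)$ with conditional probability at least $e^{-\eta m}$ given $G_{m,T}$. Then $|\mathcal L|\le e^{\eta m}$. By Markov's inequality and exchangeability of the columns, $\mathcal L$ contains $\pi_j(c_t)$ for all $t\in S$ with probability at least $1-NQ\eta$.

A hypothesis assigns to each query $Q$ columns from $\mathcal L$ and a probability vector on them. It also specifies an $N\times(j+1)$ column-stochastic matrix. All its probabilities are multiples of $1/m$. Through the formula for $f^\circ$, it gives a prediction for each of the $m$ inputs.

Let $\mathcal H$ consist of these hypotheses and the constant predictor $\mu$. Then
$$\log|\mathcal H|\le NQ\eta m+O(\log m)=o(m).$$
With probability $1-o(1)$, some hypothesis is within $O(1/m)$ of $f^\circ$ on every input.

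Run exponential weights over $\mathcal H$ with the loss $\|f-e_y\|^2$, and output its prediction when the test input is reached. This uses only the Gram matrix, the queries and training labels, so the learner is rotation invariant.

For a convex loss with values in $[0,2]$, exponential weights has regret at most $\sqrt{2m\log|\mathcal H|}$ over $m$ rounds [18, Theorem 2.2]. If it were run on all $m$ examples, its predictions $\hat f_a$ would therefore satisfy
$$\frac1m\sum_a\mathbb E\|\hat f_a-e_{y_a}\|^2\le\frac1m\sum_a\mathbb E\|f_a^\circ-e_{y_a}\|^2+o(1).$$
Given all inputs and the earlier labels, $e_{y_a}$ has mean $f_a^*$. Subtracting the label variance from both sides gives
$$\frac1m\sum_a\mathbb E\|\hat f_a-f_a^*\|^2\le\|\mathbf Q\|_\mu^2v_j+o(1).$$
The examples are i.i.d. and the test input occupies a uniformly random place, so the left side is the learner's risk. ∎
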